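# Near-Optimal Freshness Crawl Scheduling Under a Hard Bandwidth Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that mirrors online content must keep deciding which source to download next, and only some sources announce their changes. Existing optimality results for this setting restrict the policy class or enforce the bandwidth limit only on average. We give a polynomial-time approximation scheme for minimizing staleness with one crawl per time step, measured against the best adaptive policy. It covers every concave staleness penalty, every mix of observed and unobserved sources, and every load, and it uses no extra bandwidth. We also give a simple policy with a constant approximation ratio. A special case of our result is an approximation scheme for pull-based broadcast scheduling with Poisson requests.

## 1. Introduction

A search index or knowledge base is useful only while its copies of remote content are current. The service maintaining it, a *tracker*, refreshes a copy by *crawling* its source. Kolobov et al. (2019) formulated this task with two important features. The penalty for staleness is concave in the number of missed changes, and some sources notify the tracker of changes while others do not. They found the optimal *memoryless* policy under a limit on the *average* crawl rate.

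Two questions remain: how well can an arbitrary policy do, and what happens when the limit must hold at every moment? The second is the constraint that crawlers actually face (Busa-Fekete et al., 2025), and it changes the problem. Notifications arrive in random bursts, so crawls have to queue. The cost of queueing can exceed the optimum of the average-rate problem by a polynomial factor. The optimum can also be very sensitive to bandwidth, which rules out the usual step of giving up an $\epsilon$ fraction of the slots to simplify a schedule.

This paper answers both questions to any fixed accuracy, for known change rates. Our contributions are as follows:

- We show that the average-rate relaxation, and the index policy derived from it, can both be off by unbounded factors.
- We reduce mixed observability to complete observability, with an arbitrarily small loss.
- We give a priority policy whose cost is within a constant factor of the optimum over all policies.
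- We give a polynomial-time approximation scheme (PTAS) against the same optimum.

## 2. Problem formalization

**Sources and penalties.** The tracker monitors a set $W$ of $n$ sources. They change according to independent Poisson processes with rates $\Delta_w>0$. We write $\Delta(S)=\sum_{w\in S}\Delta_w$. Let $N_w(t)$ be the number of uncrawled changes at $w$. The source is *fresh* if $N_w=0$ and *stale* otherwise. It incurs cost at rate $c_w(t)=\mu_wC_w(N_w(t))$. Here $\mu_w>0$ is its importance, and $C_w$ is nondecreasing and concave with $C_w(0)=0$ and $C_w(1)=1$. Examples are the binary, harmonic and linear penalties.

**Change observability.** The tracker sees the changes of sources in $W^o$ as they occur. It learns about the others, $W^-$, only by crawling them.

**Bandwidth constraint.** Crawls are instantaneous and occur at integer times, called *slots*, at most one per slot. A crawl is *useful* if its source is stale. States at integer times are taken after the crawl.

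**Optimizing freshness.** A policy is any nonanticipating, possibly randomized rule. Its cost is
$$J^\pi=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\sum_w c_w(u)\,du,\qquad J^*=\inf_\pi J^\pi .$$

**Theorem 1.** *For every fixed $\epsilon>0$, a polynomial-time algorithm computes a randomized policy $\pi$ with $J^\pi\le(1+\epsilon)J^*$. Executing $\pi$ takes polynomial expected time per slot.*

Inputs are rational. We assume that $C_w(k)$ and $\mathbb E\,C_w(\mathrm{Poisson}(a))$ can be evaluated to any precision in polynomial time, as they can for the three examples. We suppress numerical rounding errors, for which our estimates leave room.

**Merges.** A change is an *onset* if it finds its source fresh, and a *merge* otherwise. Put $v_w=\mu_w/\Delta_w$. Since Poisson arrivals see time averages (Wolff, 1982),
$$\mathbb E\int_0^t c_w=v_w\,\mathbb E\sum_{\text{changes of }w\text{ up to }t}C_w(\text{number of uncrawled changes it finds}).\tag{1}$$
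The same identity holds for any function of the state. A source that is stale a fraction $x_w$ of the time thus has merge rate $\Delta_wx_w$ and useful crawl rate $\Delta_w(1-x_w)$. Each merge saves a slot and costs at least $v_w$.

**Ticket queues.** In a *ticket queue* of load $\sigma<1$, tickets arrive at Poisson rate $\sigma$ with independent uniform *ranks* in $[0,\sigma]$. Each slot serves the waiting ticket of least rank. The stationary mean queue length is
$$f(\sigma)=\frac{\sigma}{2(1-\sigma)},$$
so a ticket of rank $u$ waits $f'(u)=1/(2(1-u)^2)$ on average. We implement a priority order on sources by giving them consecutive rank intervals.

**Backlogs.** For a process $X$, let $\mathrm{dd}(X)$ be the upper long-run time average of its expected *drawdown* $\mathbb E\sup_{u\le t}(X(u)-X(t))$. If requests are served whenever possible, their backlog is the drawdown of (available slots) minus (requests).

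**Constants.** We write $a\gg b$ when $b$ is chosen small enough in terms of $a$ and all earlier constants. Fix
$$1/10\ge\epsilon\gg 1/K\gg\delta\gg 1/K'\gg\alpha .$$
The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide dependence on $\epsilon$ and $K$ only, and $O_\delta(\cdot)$ also hides dependence on $\delta$.

## 3. From mixed to complete observability

We first show why existing methods do not suffice.

**Proposition 1.** *(a) $J^*$ can be $\Omega(\sqrt n)$ times the optimum under an average limit of one crawl per slot. (b) For the binary penalty and complete observations, crawling the stale source of largest $\mu_w/\Delta_w$ has an unbounded approximation ratio.*

*Proof.* See the Supplement. Both examples have total change rate close to 1. ∎

The rule in (b) is the policy of Busa-Fekete et al. (2025) when notifications are perfect.

Our algorithms try $O(\log n)$ guesses $\hat J$, one of which satisfies $\hat J/2\le J^*\le\hat J$. We call that guess *correct*, and rescale importances so that $\hat J=1$. Let $\eta\le1$ be the largest power of two with
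$$\Delta(\{w\in W^o:v_w\ge1/\eta\})\le1-\eta .$$
Informally, a slot is worth about $1/\eta$, and bandwidth must be managed to a precision finer than $\eta$.

**Proposition 2.** *For each guess we can construct a completely observed instance such that a policy of cost $V$ for either instance gives one of cost at most $V+\epsilon(1+2V)$ for the other. The new instance satisfies*

- *(N1) $v_w\ge1/(K\eta)$ for all $w$, $\ \Delta(\{v_w\ge1/\eta\})\le1-\eta$, and $\Delta(W)\ge1-2\eta$.*

*If the guess is correct, it also satisfies*

- *(N2) $\Delta(W)\le1+2K\eta$ and $\eta\ge1/(20n^2)$;*
- *(N3) $\int_0^\infty F(\theta)\,d\theta=O(1)$, where $\sigma_\theta=\Delta(\{\mu_w>\theta\})$ and $F(\theta)=f(\min\{\sigma_\theta,1-\eta/2\})$.*

*Proof.* See the Supplement. An unobserved source is replaced by a surrogate whose "changes" are the ticks of a private Poisson clock. ∎

From now on we work in the new instance and discard guesses that fail (N2) or (N3). By (N1), cost $V$ implies merge rate at most $K\eta V$.

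## 4. Three scheduling mechanisms

### 4.1. A constant-factor policy

Take a set of sources, a threshold $\Lambda\ge1/\eta$ and a probability $\kappa\ge\kappa_0=1/(6K)$. Call $w$ *cheap* if $v_w<\Lambda$. The policy SAFECRAWL$(\Lambda,\kappa)$ gives each change a ticket, with probability $\kappa$ for cheap sources and probability 1 for the rest. Tickets are prioritized by importance, and serving a ticket crawls its source.

**Proposition 3.** *Take $\Lambda=1/\eta$ and the largest $\kappa\le1$ giving load at most $1-\eta/2$. Then SAFECRAWL on $W$ has cost $O(1)$. With $\epsilon=1/10$ and the smallest surviving guess, it is a constant-factor approximation for the original instance.*

*Proof.* See the Supplement. Its queueing cost is bounded by the integral in (N3). ∎

For the analysis we fix a *reference process* under the correct guess. Shift near-optimal policies by a uniformly random number of slots and pass to a weak limit. This gives a stationary nonanticipating process whose cost is at most the optimum. Mix it with stationary SAFECRAWL, giving the latter probability $2\delta$. The mixture has cost $V^*$ and stale fractions $x^*_w$ with
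$$V^*\le J^*+4\epsilon\le2,\qquad \sum_w\Delta_w(1-x^*_w)\le1-\delta\eta .\tag{2}$$

### 4.2. Skipping changes

The *skip rule* thins a sequence of changes of one source, given numbers $z_j\in[0,1-\omega]$ for some $\omega>0$. Draw $U_w$ uniformly from $[0,1]$. Keep item $j$ if $\lfloor U_w+\sum_{i\le j}(1-z_i)\rfloor$ increases at step $j$, and skip it otherwise. Define
$$g_w(z)=\mu_w\sum_{k\ge1}\big(C_w(k)-C_w(k-1)\big)\big(1-k(1-z)\big)^+ .$$
This function is convex, has slope at least $\mu_w$, and equals $\mu_wz$ for $z\le1/2$.

**Proposition 4.** *(a) In the reference process, source $w$ costs at least $g_w(x_w^*)$. (b) Apply the skip rule with constant $z_w\le1-\delta^2$ to a set $\mathcal B$, and let every kept change request a crawl. Requests arrive at rate $r=\sum_{\mathcal B}\Delta_w(1-z_w)$, and $\mathcal B$ costs at most*
$$\sum_{\mathcal B}g_w(z_w)+2\delta^{-2}\max_{\mathcal B}\mu_w\cdot(\text{mean backlog}).$$
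*If $\sum_{\mathcal B}g_w(z_w)\le4$, then $\mathrm{dd}\big((r+\delta\eta/8)t-\mathrm{requests}(t)\big)=O_\delta(1/\eta)$.*

*Proof.* See the Supplement. The rule spaces the kept changes as evenly as possible. ∎

### 4.3. Serving important sources

Merges also occur while a crawl waits in the queue. The slots they save are not negligible at precision $\eta$, so priorities and skipping must be chosen together.

Let $\mathcal H$ be a set with $\Delta(\mathcal H)=1-s<1$. A *mode* is a vector $x\in[0,1-\omega]^{\mathcal H}$ with
$$\sum_{w\in S}x_w\ge(1-3\omega)f(\Delta(S))\quad\text{for all }S\subseteq\mathcal H .$$
Put $g(x)=\sum g_w(x_w)$ and $h(x)=\sum\Delta_wx_w$. Call a random variable $\Xi$ *tame* if $\mathbb P(\Xi>a)=O(e^{-\Omega(\eta a)})$, even after one extra change is inserted.

**Proposition 5.** *Fix $\omega\le\delta^2$ and $k$, and take at most $k$ modes, each with $g(x)\le k$. We can compute in polynomial time a policy MODECRAWL for $\mathcal H$ that is told, at up to $k$ fixed times, which mode to use. The instructions may depend on past changes and on independent randomness. As $s/\eta\to\infty$:*

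- *(a) Its expected cost on $[0,t]$ is at most $(1+O(\omega))\,\mathbb E\int_0^tg(\mathrm{mode})+o(t+\eta^{-2})$.*
- *(b) For all $u<t\le k\eta^{-2}$, its crawls in $(u,t]$ number at most the changes of $\mathcal H$ in $(u,t]$, minus $\int_u^th(\mathrm{mode})$, plus a single error variable of mean $o(1/\eta)$.*
- *(c) If all $\mu_w\ge k^2\eta$, the number of stale sources at any given time is tame.*
- *(d) With one mode $x$ and $k=4$, $\ \mathrm{dd}\big(\mathrm{unused\ slots}(t)-(s+h(x)-\delta\eta/4)t\big)=O_\delta(1/\eta)$.*

*Proof.* See the Supplement. Random ranks realize part of each $x_w$, and skipping supplies the remainder. ∎

## 5. Optimization over all policies

### 5.1. Case of abundant unimportant changes

**Proposition 6.** *Suppose $\mathcal B=\{\mu_w\le\eta/K'\}$ has $\Delta(\mathcal B)\ge K'\eta$. Put $\mathcal H=W\setminus\mathcal B$ and $\omega=\delta^2$. Minimize $\sum_Wg_w(x_w)$ over $x\in[0,1-\omega]^W$, subject to $x|_{\mathcal H}$ being a mode and $\sum_W\Delta_w(1-x_w)\le1-\delta\eta/2$. For the correct guess the value is at most $V^*$. Any solution of value $V\le4$ gives a policy of cost at most $V+\epsilon$.*

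*Proof.* See the Supplement. The sources in $\mathcal B$ absorb all fluctuations cheaply. ∎

In the remaining cases, $\Delta(\{\mu_w\le\eta/K'\})<K'\eta$.

### 5.2. Reduction to a finite horizon

Choose a threshold $\theta_0\le\eta/K'$, a power of two $L\ge\alpha^{-4}\eta^{-2}$, and a bound $Z_{\max}$. The *background* is $\mathcal B=\{\mu_w\le\theta_0\}$, and the *core* is $\mathcal C=W\setminus\mathcal B$.

Put $\Lambda=1/(\delta^2\eta)$. Let SAFECRAWL$(\Lambda,\kappa_0)$ on the core have load $1-m$, of which $1-s_\theta$ comes from importances above $\theta$. Put $q=9KmL$.

An *epoch policy* schedules the core on $[0,L]$, starting with all sources fresh. Let $c(t)$ be its total cost rate. Let $Z(t)$ count its *free* slots, those without a useful crawl. Let $Q_\theta(t)$ count the sources with $c_w(t)>\theta$, and put
$$Q=Q_0,\qquad\Phi=\int_0^\infty\frac{Q_\theta^2}{s_\theta}\,d\theta,\qquad\Phi^q=\int_0^\infty\frac{\min\{Q_\theta,q\}^2}{s_\theta}\,d\theta .$$
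The epoch ends at an independent time $T$, uniform on $\{L/2,\dots,L-1\}$.

**Problem 1.** *[Scheduling an epoch]*

INPUT: *the instance and $\theta_0,L,Z_{\max}$.*

OUTPUT: *a vector $z\in[0,1-\delta^2]^{\mathcal B}$, with request rate $r$, and an epoch policy minimizing*
$$V=\frac{\mathbb E\int_0^Tc}{\mathbb ET}+\sum_{\mathcal B}g_w(z_w)$$
*subject to*
$$\mathbb E\min\{Z(T),Z_{\max}\}\ge(r+\delta\eta/4)\,\mathbb ET,$$
$$\mathbb EQ(T)\le\sqrt\alpha\,\eta L,\qquad\mathbb E\Phi^q(T)\le\sqrt\alpha\,L,\qquad\mathbb Ec(T)\le10 .$$

Below, $\eta Z_{\max}$ will be a function of $\epsilon$ and $\eta^2L$ only.

**Proposition 7.** *There is a positive function $\psi$, depending only on $\epsilon$, such that if $\theta_0\le\psi(\eta^2L)\,\eta$, any feasible solution of value $V\le4$ gives a policy of cost at most $V+6\epsilon$.*

*Proof.* See the Supplement. Epochs alternate with short runs of SAFECRAWL, and the background uses the free slots. ∎

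The *reference epoch* copies the reference process's crawls on the core and uses $z_w=(1-\delta^2)x_w^*$.

**Proposition 8.** *Suppose the guess is correct. A list of constant length contains a pair $(\theta_0,L)$, with $\eta^2L$ bounded in terms of $\epsilon$ and $\theta_0\le\psi(\eta^2L)\eta$, for which the reference epoch has value at most $V^*$ and, at every integer $t\le L$,*
$$\mathbb EZ(t)\ge(r+\delta\eta/2)t,\quad\mathbb EQ(t)\le\alpha\eta L,\quad\mathbb E\Phi^q(t)\le\alpha L,\quad\mathbb Ec(t)\le2 .$$

*Proof.* See the Supplement. It uses two pigeonhole arguments. ∎

We call this pair *good*.

### 5.3. Case of large $\eta$

**Proposition 9.** *Let $\eta\ge\eta_0$ for a constant $\eta_0$, and let $Z_{\max}\ge L$. A polynomial-time procedure returns a feasible solution of Problem 1 or reports failure. For the good pair it returns value at most $V^*+\epsilon$.*

*Proof.* See the Supplement. An epoch has a bounded expected number of changes, so only polynomially many states matter. ∎

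### 5.4. Case of small $\eta$

When $\eta$ is small, the system is in heavy traffic. We show that sources then need to coordinate only through a coarse record of the total number of changes.

Choose constants
$$\frac1{\eta^2L}\gg\beta\gg\frac{\eta}{\theta_1}\gg\frac1M\gg\frac{\eta}{\theta_2},$$
with $M$ a power of two. Repeat the choice of $(\theta_1,M,\theta_2)$ to obtain $\lceil\beta^{-2}\rceil$ candidates, each with $\theta_1$ equal to four times the previous $\theta_2$. Finally, choose $\eta_0$ small in terms of all these constants, and assume $\eta<\eta_0$.

For one candidate, put $\tau=L/M$ and $\omega=1/M$, and split the core into
$$\mathcal L=\{\mu_w\le\theta_1\},\qquad\mathcal G=\{\theta_1<\mu_w\le\theta_2\},\qquad\mathcal H=\{\mu_w>\theta_2\}.$$
Discard the candidate unless
$$\int_{\theta_1/2}^{\theta_2}F\le\beta .\tag{3}$$

**Signals.** Cut the epoch into $M$ blocks of length $\tau$. Let $A(t)$ count core changes up to time $t$, and let $A_b$ count those in block $b$. Round $A_b-\Delta(\mathcal C)\tau$ randomly and without bias to a neighboring multiple of $\sqrt\tau/M$, then clip it to $[-M\sqrt\tau,M\sqrt\tau]$. Call the result $Y_b$.

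The sequence $Y$ has constantly many possible values $y$. By the central limit theorem, each has probability at least some $p=p(M)>0$. Put $\hat A_y(t)=\Delta(\mathcal C)t+\sum_{b\tau\le t}y_b$.

**Plans.** A *plan* for $w\in\mathcal L\cup\mathcal G$ schedules virtual crawls of $w$ alone, ignoring bandwidth. Its crawl probability depends on the time, its virtual $N_w$, and the signals of completed blocks. The set $\mathcal H$ receives one mode per block, depending on earlier signals.

For a fixed $y$, take expectations over the sources' own changes and define:

- $\bar c_y(t)$: the cost rate of the plans, plus $g(\mathrm{mode})$;
- $\bar Q_{\theta,y}(t)$: the number of planned sources with virtual cost rate above $\theta$;
- $\bar S_y(t)$: the number of virtual merges up to $t$, plus $\int_0^th(\mathrm{mode})$.

The predicted surplus of slots is $X_y(t)=t-\hat A_y(t)+\bar S_y(t)+\bar Q_{0,y}(t)$. A virtual crawl of $w\in\mathcal L$ is *urgent* if it clears $N$ changes with $\mu_wC_w(N)>\theta_1$.

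**Problem 2.** *[Scheduling from signals]*

INPUT: *the input of Problem 1 and a candidate $(\theta_1,M,\theta_2)$.*

OUTPUT: *$z$, plans and modes minimizing $\mathbb E\int_0^T\bar c_Y/\mathbb ET+\sum_{\mathcal B}g_w(z_w)$ subject to*

- *(C1) $\mathbb E\int_0^L\bar c_Y\le4L$ and $\mathbb EX_Y(T)\ge(r+\delta\eta/3)\,\mathbb ET$;*
- *(C2) $\mathbb E\max_{u\le t}(X_Y(u)-X_Y(t))\le\beta/\theta_1$ for every $t\le L$, with $u,t$ integers;*
- *(C3) $\mathbb E\bar Q_{0,Y}(t)\le2\alpha\eta L$ and $\mathbb E\int\bar Q_{\theta,Y}(t)^2s_\theta^{-1}d\theta\le\alpha^{2/3}L$ for every integer $t\le L$;*
- *(C4) the expected virtual cost of $\mathcal G$, plus the expected sum of $v_wC_w(N)$ over urgent crawls, is at most $4\beta L$.*

In terms of the plans' state–action probabilities, this is a convex program.

**Proposition 10.** *Problem 2 can be solved in polynomial time. A solution of value $V\le3$ gives a feasible solution of Problem 1 of value at most $V+\epsilon$. For the good pair, some candidate has value at most $V^*+\epsilon$.*

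*Proof.* See the Supplement. Conditioning the reference epoch on $Y$ gives a feasible point. Conversely, independent executions of the plans concentrate around the predicted surplus. ∎

### 5.5. The approximation scheme

---
**Algorithm 1:** near-optimal crawl scheduling

1. For each guess $\hat J$, build the instance of Proposition 2 and test (N2) and (N3).
2. If Proposition 6 applies, solve its program.
3. Otherwise, for each pair in Proposition 8, solve Problem 1 by Proposition 9 or 10 and apply Proposition 7.
4. Among solutions of value $V\le4$, return the policy minimizing $\hat J(V+17\epsilon)$.
---

*Proof of Theorem 1.* A solution of value $V$ costs at most $V+6\epsilon\le5$ in the new instance. By Proposition 2, it costs at most $\hat J(V+17\epsilon)$ in the original units. For the correct guess, some solution has $V\le V^*+2\epsilon\le J^*/\hat J+6\epsilon$. The returned policy therefore costs at most $(1+46\epsilon)J^*$. Rescale $\epsilon$. ∎

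## 6. Related work

**Crawl scheduling.** Cho & Garcia-Molina (2003) and Azar et al. (2018) optimize freshness without notifications. Our penalties and observation model come from Kolobov et al. (2019). Busa-Fekete et al. (2025) solve the average-rate problem with noisy notifications and evaluate an index policy for the hard constraint empirically. Upadhyay et al. (2020) study unknown change rates, which we do not address.

**Approximation schemes.** The closest result is the PTAS of Kenyon et al. (2000) for push-based broadcast, which includes our case $W^o=\emptyset$ with linear penalties. We borrow their ideas of cutting a schedule into blocks and finding a negligible range of weights by the pigeonhole principle. Immorlica & Kleinberg (2018) give a PTAS for rewards that recharge deterministically. Neither setting requires reacting to random arrivals.

**Pull-based broadcast.** With $W^-=\emptyset$ and linear penalties, our objective is proportional to the weighted mean response time of a broadcast server with Poisson requests. Raissi-Dehkordi & Baras (2002) derive index heuristics for it. For adversarial requests, no constant competitive ratio is possible without extra speed (Edmonds & Pruhs, 2003). We know of no earlier constant-factor guarantee for the Poisson problem at all loads.

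**Restless bandits and queues.** Index policies (Whittle, 1988) have guarantees in scaling limits; see Niño-Mora (2026) for a survey. The constant factors of Guha et al. (2010) concern rewards and do not bound the ratio of costs. Our modes adapt the achievable-region method of Coffman & Mitrani (1980), and our blocks follow the idea of discrete-review control (Harrison, 1996). The skip rule is the random-offset rounding used in broadcast scheduling by Bansal et al. (2005).

## 7. Conclusion

Freshness crawl scheduling with mixed observability and a hard bandwidth constraint can be approximated to any fixed accuracy in polynomial time. The scheme is a theoretical result, since its exponent grows extremely fast with $1/\epsilon$. SAFECRAWL is simple to execute, but we have not optimized its constant. A practical dependence on $\epsilon$, and comparable guarantees while change rates are being learned, remain open.

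# SUPPLEMENT

## 8. Standard facts and auxiliary lemmas

**Ticket queues.** Let $s=1-\sigma$. A slot is *spare* if no ticket is waiting. Spare slots cut time into i.i.d. *cycles*, whose length has mean $1/s$ and second moment $O(s^{-3})$. The exponential martingale of the Poisson walk gives the following bounds, also after a bounded number of tickets are inserted:

- The cycle containing a given time is longer than $a$ with probability $O(e^{-\Omega(s^2a)})$.
- The queue length exceeds $a$ with probability $O(e^{-\Omega(sa)})$.
- The maximum queue length over $[0,t]$ has mean $O(s^{-1}\log(2+s^2t))$.

Apply the first bound to ranks below $u$. It shows that the wait $D$ of a ticket of rank $u$ satisfies $\mathbb ED^j=O(f'(u)^j)$ for $j\le6$.

**Mecke's formula.** The expected sum of a functional over tuples of distinct Poisson points is the integral, against the intensity, of its expectation with those points inserted.

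**Drawdowns.** The functional $\mathrm{dd}$ is subadditive. A random walk with step mean $a>0$ and variance $b$ has expected drawdown at most $b/(2a)$ (Kingman, 1962). The same holds for a compound Poisson process with drift. Put $\delta_1=\delta\eta/32$.

**Unavoidable staleness.** Every change waits at least until the next slot. Under any policy, the expected stale fraction in each unit interval between slots is therefore at least
$$1-\frac{1-e^{-\Delta_w}}{\Delta_w}\ge\frac{\Delta_w}{2+\Delta_w}.\tag{4}$$

**Lemma 1.** *Take a Poisson substream of the changes of a set $S$, of rate $\sigma=1-s<1$. For $R\ge1$, put $d=\lceil R/s^2\rceil$. For $t\ge d$, let $G(t)$ be the length of a queue fed by the substream and started empty at $\lfloor t\rfloor-d$. Let $\Gamma(t)$ count the merges of $S$ in $(\lfloor t\rfloor-d,t]$ that follow another change of the same source in this window.*

*Under any policy, at least $G(t)-\Gamma(t)$ sources of $S$ are stale at time $t$. The average of $\mathbb EG$ between consecutive slots is at least $(1-8/R)f(\sigma)$.*

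*Proof.* Changes in the window that $\Gamma$ does not count lie in distinct stale periods, and each slot ends at most one period. This gives the first claim.

Let $\Sigma_k$ be the walk with steps $\mathrm{Poisson}(\sigma)-1$. The identity of Spitzer (1956) gives $\mathbb E\max_{k\le d}\Sigma_k=\sum_{k=1}^d\mathbb E\Sigma_k^+/k$. The fourth central moment of $\Sigma_k$ is at most $4\sigma k^2$, so $\mathbb E\Sigma_k^+\le4\sigma k^2/(ks)^3$. The shortfall from the stationary mean is thus at most $4\sigma/(ds^3)\le8f(\sigma)/R$. ∎

We use two bounds on $\mathbb E\Gamma$. Its time average is at most $3R/s^2$ times the merge rate. Counting pairs of changes also bounds it by $(3R/s^2)^2\sum_S\Delta_w^2$.

**Lemma 2.** *Apply the skip rule to a subsequence of each source's changes. Suppose the subsequences and the $z_j$ are independent of the offsets $U_w$, and condition on them in (a) and (b).*

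- *(a) If $\ell_j$ is the number of consecutive skips ending at item $j$, then $\sum_j\mu_w\mathbb EC_w(\ell_j)\le\sum_jg_w(z_j)$ over every initial segment. Also $\ell_j+1\le2/\omega$.*
- *(b) Let $e(u,t]$ be the number of skips in $(u,t]$ minus the sum of the corresponding $z_j$. It is centered, with variance at most that sum.*
- *(c) If $S+e$ is nondecreasing and $\rho=O(\eta)$, then $\mathrm{dd}(S+e-(\rho-\delta_1)t)\le\mathrm{dd}(S-\rho t)+O_\delta(1/\eta)$.*

*Proof.* Given $k$ consecutive items, all are skipped with probability
$$\Big(1-\sum_i(1-z_i)\Big)^+\le\frac1k\sum_i\big(1-k(1-z_i)\big)^+.$$
Summing with weights $C_w(k)-C_w(k-1)$ proves (a).

A source's skip count in an interval is the floor or ceiling of its mean, independently across sources. This proves (b).

The total change rate is $O(1)$. Hoeffding's lemma therefore gives $\mathbb E\exp(-\lambda e(u,t])\le\exp(O(\lambda^2(t-u)))$ for $0<\lambda\le1$. By monotonicity, rounding $t-u$ down to a multiple of $\eta^{-2}$ loses $O(1/\eta)$ in the drawdown. With $\lambda$ a small multiple of $\delta_1$,
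$$\sum_{j\ge1}\mathbb E\big(-e(t-j\eta^{-2},t]-\delta_1j\eta^{-2}\big)^+\le\lambda^{-1}\sum_{j\ge1}\exp(-\Omega(\delta^2j))=O_\delta(1/\eta).$$
This proves (c). ∎

**Lemma 3.** *Fix $\omega$, $p$ and $\eta^2\tau$, and let $\Delta(\mathcal H)=1-s$ with $s/\eta$ sufficiently large. Suppose a policy has expected cost $O(\tau)$ on a block of length $\tau$. Consider an event of probability at least $p$ that depends on the block's changes only through their total over a set containing $\mathcal H$ of rate at least $1/2$. Let $\bar x_w$ be the expected stale fractions in the block given this event. Then $(1-\omega)\min\{\bar x_w,1/2\}$ is a mode.*

*Proof.* The merge rate is $O(\eta)$, so $\max_{\mathcal H}\Delta_w=O(\sqrt\eta)$ by (4). Apply Lemma 1 to $S\subseteq\mathcal H$ with $\sigma=\Delta(S)$ and $R=16/\omega$. Since $d=o(\tau)$, we may ignore the first $d$ slots.

Given their total, the changes are i.i.d. in time and source. We can couple them with an unconditioned Poisson sample by inserting or deleting $O(\sqrt\tau/p)$ random points in expectation. Each point alters $G(t)$ by at most one, with probability $O(\sigma d/\tau)$. Conditioning thus changes $\mathbb EG$ by $O(\sigma d/(p\sqrt\tau))=o(f(\sigma))$.

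Conditioning multiplies $\mathbb E\Gamma$ by at most $1/p$. It remains $o(f(\sigma))$, by the merge-rate bound if $\sigma\ge1/2$ and by the pair bound otherwise. Hence $\sum_S\bar x_w\ge(1-\omega)f(\sigma)$ for every $S$.

Let $S'=\{w\in S:\bar x_w>1/2\}$. Its rate is $O(\eta/p)=o(s)$. Removing it lowers $f(\sigma)$ by $o(f(\sigma))$ if $\sigma\ge1/2$, and by at most $2\Delta(S')\le|S'|/2$ otherwise. The previous inequality for $S\setminus S'$ now gives $\sum_S\min\{\bar x_w,1/2\}\ge(1-2\omega)f(\sigma)$. ∎

## 9. Proofs

**PROOF OF PROPOSITION 1.** (a) Take $\mu_w=1$ and $\Delta_w=1/n$. Under the average limit, we can crawl every stale source at the next slot, at cost at most $1/2$. Under the hard limit, cost $J$ implies merge rate at most $J/n$. Lemma 1 with $R=16$ and $s=n^{-1/2}$ gives $J\ge f(1-s)/2-48J$.

(b) Take one class of identical sources with importance 1 and total rate $1/2$. Take a second with importance $s$ and total rate $1/2-s$. Let the individual rates tend to zero so that the second class has the larger $\mu_w/\Delta_w$.

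Priority by importance costs at most $f(1/2)+sf(1-s)\le1$. The index rule leaves at most $f(1/2)$ sources of the second class stale on average. By Lemma 1 and the pair bound, it costs at least $f(1-s)/2-1/2-o(1)$, which is unbounded as $s\to0$. ∎

**PROOF OF PROPOSITION 2.** Put $\phi_w(a)=\mu_w\mathbb EC_w(\mathrm{Poisson}(\Delta_wa))$. This function is increasing and concave. Let $J_0=\sum_w\int_0^1\phi_w$. Every policy costs at least $J_0$, and round robin costs at most $nJ_0$. This supplies the guesses.

Keep the observed sources with $v_w\ge1/(K\eta)$. For any other source, solve $t_w\phi_w(t_w)=1/(K\eta)$. Replace it by an observed source with change rate $1/t_w$ and cost rate $\phi_w(t_wN_w)$. Its ratio $v_w$ is $1/(K\eta)$. By maximality of $\eta$, the kept sources with $v_w\ge1/(2\eta)$ have total rate at least $1-2\eta$. This gives (N1).

Those kept sources merge at rate at most $2\eta V$ under a policy of cost $V$. In either instance, the replaced sources are therefore crawled at total rate at most $2\eta(1+V)$.

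We transfer a policy by simulating the changes it expects to see. For a nondecreasing concave $\phi$ with $\phi(0)=0$ and a unit-rate Poisson process $P$,
$$\phi(a)\le(1+\epsilon)\phi(P(a))+\phi(1)(1+a)\,\mathbb 1[(1+\epsilon)P(a)<a].$$
The expected integral of the last term over $a>0$ is $\phi(1)$ times a constant depending only on $\epsilon$.

Apply this after each crawl of a replaced source, and let its *age* be the time since its last crawl. If the source is observed, the average of $\phi_w(\mathrm{age})$ is at most $1+\epsilon$ times its cost, plus that constant times $1/(K\eta)$ per crawl. For an original source we first use Jensen's inequality $\phi_w(a)\le\mu_wC_w(\Delta_wa)$, with $C_w$ interpolated linearly. If the source is unobserved, the average equals its cost.

In the target instance, the schedule is independent of this source's changes. Its cost there is at most the average of $\phi_w(\mathrm{age})$, by Jensen's inequality. Taking $K$ large proves the transfer bound.

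Now let the guess be correct, so that the new optimum is at most 2. Every change is a merge or an onset, so $\Delta(W)\le1+2K\eta$. If $\eta<1/4$, some kept source has $v_w\ge1/(2\eta)$ and $\Delta_w\ge1/(2n)$. By (4), it costs at least $1/(20n^2\eta)$. This proves (N2).

Let $x_\theta$ be the mean number of stale sources of importance above $\theta$ in a stationary optimum. Then $\int x_\theta\,d\theta\le2$, so it suffices to show $F(\theta)=O(x_\theta)$. By (4), $x_\theta\ge\sigma_\theta/(3+2K)$. This suffices if $\sigma_\theta\le1/2$ or $\eta\ge1/(4000K)$. Otherwise, use Lemma 1 with $R=16$ and $\sigma=\min\{\sigma_\theta,1-2000K\eta\}$. It gives
$$x_\theta\ge\frac1{8s}-\frac{96K\eta}{s^2}\ge\frac1{16s},$$
while $F(\theta)=O(1/s)$. ∎

**PROOF OF PROPOSITION 3.** For any set of sources and any $\Lambda\ge1/\eta$, let $b$ be the total rate of the cheap sources and $a$ that of the others. Then $a\le1-\eta$ and $a+b\le1+2K\eta$. With $m=1-a-\kappa_0b$, these inequalities imply
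$$m\ge\eta/2,\qquad1-a\le2m,\qquad b\le6Km.\tag{5}$$
In particular, the chosen $\kappa$ is at least $\kappa_0$, and $(1-\kappa)b\le3K\eta$.

List the changes of $w$ for which a ticket decision has been made. Let $\zeta_w$ be the maximum, over suffixes of this list including the empty one, of (length) minus $2/\kappa_0$ times (number of tickets). The uncrawled changes form a suffix whose tickets are all waiting, so
$$N_w\le(2/\kappa_0)(\text{waiting tickets of }w)+\zeta_w.\tag{6}$$
The variable $\zeta_w$ is a reflected walk with bounded steps of mean at most $-1$, and it vanishes unless $w$ is cheap. A positive maximizing suffix starts with an unticketed change. Summing over its position gives $\mathbb E\zeta_w=O(1-\kappa)$.

The mean total importance of waiting tickets is at most $\int F$. The cost is therefore $O(\int F+(1-\kappa)\Lambda b)=O(1)$. The smallest surviving guess is at most $2J^*$, which gives the last claim. ∎

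**PROOF OF PROPOSITION 4.** (a) Between two changes that find $N_w=j>0$ there is an onset. By stationarity and (1), $\mathbb P(N_w=j)\le\mathbb P(N_w=0)$. Hence $\mathbb P(N_w\ge k)\ge1-k(1-x_w^*)$. Sum with weights $C_w(k)-C_w(k-1)$.

(b) Each request covers at most $2\delta^{-2}$ changes. The cost bound follows from subadditivity of $C_w$, (1) and Lemma 2(a).

Requests are changes minus skips, and skips have rate $O(\eta)$. Apply Kingman's bound, with drift $\delta_1$, to the change count and to the sum of $z_w$ over changes. Then apply Lemma 2(c). The total drift used is $3\delta_1\le\delta\eta/8$. ∎

**PROOF OF PROPOSITION 5.** Every mode has $h(x)\le\bar h:=Kk\eta$. Put $\nu=\sqrt{\bar h/s}$, which tends to zero. The singleton constraints give $x_w\ge\Delta_w/4$, so $\Delta_w\le2\nu$.

*Ranks.* The set function $f(\Delta(S))$ is supermodular. Any vector satisfying its lower bounds dominates a convex combination of greedy vectors (Edmonds, 1970), computable in polynomial time (Grötschel et al., 1988). A greedy vector assigns consecutive rank intervals to the sources and gives each the integral of $f'$ over its interval.

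Averaging these assignments gives densities $p_w$ with
$$\sum_wp_w=1\text{ on }[0,1-s],\qquad\int p_w=\Delta_w,\qquad\int p_wf'\le\frac{x_w}{1-3\omega}.$$
The mass of pairs $(w,u)$ with $\Delta_wf'(u)>\nu$ is at most $2\bar h/\nu=2\nu s$. Move it to the front. This multiplies every value of $f'$ by at most $1+O(\nu)$.

Afterwards, $\Delta_wf'\le2\nu$ on the support of $p_w$. The quantity $y_w=\int p_wf'$ satisfies $y_w\le2\nu$ and $y_w\le(1+O(\omega))x_w$. Put $z_w=(x_w-y_w)^+$, and let $z_w^{\max}$ be its maximum over modes.

*Policy.* Every change of $w$ receives a ticket whose rank has density $p_w/\Delta_w$. A change is a *follower* if the ticket of its source's latest head is still waiting, and a *head* otherwise. Apply the skip rule with parameter $z_w$ to the heads. Crawl $w$ exactly when the ticket of a kept head is served.

A new mode takes effect at the next cycle, after a mean delay of $O(s^{-2})=o(\eta^{-2})$. Tickets, heads and modes are all independent of the skip offsets.

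*Follower counts.* Let $D_j$ be the wait of ticket $j$, and let $n_j$ count the changes of its source during that wait. In a fixed mode, Mecke's formula and the moment bounds give the following rates per unit time for source $w$:
$$\sum_jn_j:\ \Delta_wy_w,\qquad\sum_jn_j(n_j-1):\ O(\nu\Delta_wy_w),\qquad\sum_{j\text{ follower}}n_j:\ O(\Delta_wy_w^2).$$
For the last rate, insert two tickets $i,j$ of ranks $u,u'$ at distance $t$. Cauchy–Schwarz gives $\int\mathbb E[D_j\mathbb 1(D_i>t)]\,dt=O(f'(u)f'(u'))$. The number of followers is the sum of $n_j$ over heads, so its rate is $(1-O(\nu))\Delta_wy_w$.

*(a)* Consider a period between crawls with $\ell\le2/\omega$ heads and $n'$ followers. Its contribution to the sum in (1) is at most
$$\sum_{i<\ell}C_w(i)+n'+\big[n'(\ell-1)+n'(n'-1)/2\big].$$
The bracket is $n_j(n_j-1)/2$ if $\ell=1$, and at most $(3/\omega)\sum_jn_j^2$ otherwise, where $j$ ranges over its heads. Given the tickets, a head lies in a period with $\ell>1$ with probability at most $2z_w^{\max}$.

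By Lemma 2(a), we can thus charge the cost to tickets at mean rate
$$g_w(z_w)+(1+O(\nu))\mu_wy_w+O(\nu/\omega)\mu_wz_w^{\max}.$$
The slope of $g_w$ is at least $\mu_w$, and $\sum\mu_wz_w^{\max}\le k^2$. These rates therefore sum to at most $(1+O(\omega))g(x)+o(1)$. Each cycle's mode is fixed at its start, so Wald's identity proves (a).

*(b)* Call followers and skipped heads *saved*. Their number is $S+e$, where $S$ counts each follower as 1 and each head as $z_w$, and $e$ is as in Lemma 2. Since $y_w\le2\nu$, the rate $\tilde h$ of $S$ lies between $h(x)-o(\eta)$ and $O(\bar h)$.

The compensator of the follower count in a cycle is at most $P=\sum_j\Delta_{w(j)}D_j$. Expand $P^2$ over pairs of tickets. Two tickets at distance $t$ share a cycle with probability $O(e^{-\Omega(s^2t)})$. Hölder's inequality gives $s\,\mathbb EP^2=O(\nu\bar h+\bar h^2/s^2)$.

The sum of $z_w$ over all changes in a cycle has compensator at most $\bar h$ times the cycle length. Both counts have jumps of size at most one, so their martingale parts have variance $O(\bar h/s)$. The increments of $S$ and of $S-\tilde ht$ over a cycle therefore have second moments
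$$O(\bar h+\bar h^2/s^2)/s=o(1)/s.\tag{7}$$

Summing martingale differences over cycles and using Lemma 2(b), we get $\mathbb E|S(t)+e(t)-\int_0^t\tilde h|=o(1/\eta)$ for each $t\le k\eta^{-2}$. Since $S+e$ is monotone, a fine grid gives the same bound for the supremum over $t$.

Crawls in $(u,t]$ number at most the tickets waiting at $u$ plus the unsaved changes in $(u,t]$. The maximum queue length has mean $O(s^{-1}\log(2+ks^2/\eta^2))=o(1/\eta)$. This proves (b).

*(c)* A stale source has a waiting ticket or a skipped latest head. The number of waiting tickets is tame. Given the tickets, the second events are independent, and their probabilities sum to at most $\sum z_w^{\max}\le1/\eta$.

*(d)* Kingman's bound over cycles, (7) and Lemma 2(c) give $\mathrm{dd}(S+e-(\tilde h-2\delta_1)t)=O_\delta(1/\eta)$. Decreases within a cycle add only $O(\bar h/s^2)$.

Let $u'$ start the cycle containing $u$, and let $A_{\mathcal H}$ count changes. Then
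$$(\text{tickets waiting at }u)+A_{\mathcal H}(u,t]-(1-s+\delta_1)(t-u)\le A_{\mathcal H}(u',t]-(1-s+\delta_1)(t-u')+1.$$
The supremum of the right side has mean $O(1/\delta_1)$. Adding the two bounds proves (d). ∎

**PROOF OF PROPOSITION 6.** Here $s\ge(K'-2K)\eta$. The vector $(1-\omega)x^*$ is feasible by (2) and by Lemma 3, applied with the sure event. Its value is at most $V^*$ by Proposition 4(a). Mode constraints can be separated by submodular minimization, so the program is solvable in polynomial time.

Given a solution, run MODECRAWL on $\mathcal H$. Use its unused slots for the requests of Proposition 4(b), with $z_w=x_w$. The rate constraint says $s+h(x|_{\mathcal H})\ge r+\delta\eta/2$. By Propositions 4(b) and 5(d), the mean backlog is $O_\delta(1/\eta)$. It costs $O_\delta(1/K')$. Proposition 5(a) bounds the remaining cost. ∎

**PROOF OF PROPOSITION 7.** We need two lemmas. By (N3) and (5),
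$$s_\theta\ge m\ge\eta/2,\qquad\int(s_\theta^{-1}-1)\,d\theta=O(1),\qquad\sum_w\mu_w\Delta_w=O(1).$$

**Lemma 4.** *Suppose a group of sources has expected cost rate $O(1)$ at a fixed time $t\le L$, or at $T$. If $\Xi$ is tame, the group's counts at that time satisfy $\mathbb E\int\min\{Q_\theta,\Xi\}^2s_\theta^{-1}d\theta\le\alpha L$.*

*Proof.* Since $\int Q_\theta\,d\theta=c$, the integral is at most $O(\Xi^2)+\Xi c$. Split according to whether $\Xi$ exceeds a large multiple of $\eta^{-1}\log L$. If it does, bound $c$ by the total importance of all changes in the epoch. By Mecke's formula, this event contributes $O(1)$ to $\mathbb E\,\Xi c$. The total is $O(\eta^{-2}+\eta^{-1}\log L)\le\alpha L$, because $\eta^2L\ge\alpha^{-4}$. ∎

To *cap* an epoch policy, follow it until it has had $\lceil2mL\rceil$ free slots. Keep following it afterwards, but use any slot that would be free to crawl a stale source, if one exists.

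**Lemma 5.** *Capping increases no $N_w$. Suppose that at a fixed integer time $t$, or at $t=T$, the original policy has $\mathbb E\int_0^tc\le4L$, $\mathbb Ec(t)\le10$ and $\mathbb EQ(t)\le\sqrt\alpha\,\eta L$. Then capping lowers $\mathbb EZ(t)$ and $\mathbb E\min\{Z(t),Z_{\max}\}$ by at most $\delta\eta L/100$. The capped $\mathbb E\Phi(t)$ is at most $2\alpha L$ plus twice the original $\mathbb E\Phi^q(t)$.*

*Proof.* The loss in $Z$ is at most $(Z-2mL)^+$. Useful crawls of non-cheap sources equal their changes, minus their merges, minus the number still stale. Their change rate is at least $1-2m$ by (5). Hence
$$\mathbb E(Z-2mL)^+\le\sqrt L+4L/\Lambda+\sqrt\alpha\,\eta L\le\delta\eta L/100 .$$

For the capped policy, look back to the last slot after which the core was entirely fresh. At most $\lceil2mL\rceil$ later slots are free. So $Q\le q+\xi$, where
$$\xi=\sup_{u\le t}\big(\text{core changes in }(u,t]-(1+3K\eta)(t-u)\big)$$
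is tame by (N2). Now use $\min\{Q_\theta,q+\xi\}^2\le2\min\{Q_\theta,q\}^2+2\min\{Q_\theta,\xi\}^2$ and Lemma 4. ∎

*Policy.* Cap the given solution and repeat the following round.

1. Run the epoch policy until $T$, showing it only this epoch's changes.
2. Give each source that it regards as stale one extra ticket, whose importance is the cost rate $c_w(T)$ that it sees.
3. Run SAFECRAWL$(\Lambda,\kappa_0)$ with these extra tickets inserted. Stop when the queue without them would have had $Q(T)$ spare slots.

We call step 3 the *transition*. At its end every ticket has been served. Any changes still uncrawled are unticketed, and they are *hidden* from later epochs. Background requests use the free slots of the epochs.

*Transition cost.* Given the state at $T$, the transition consists of $Q$ cycles and has mean length $Q/m$. Without the extra tickets, the expected integral of the total importance of waiting tickets is $O(Q/m)$.

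The extra tickets raise the queue length above importance $\theta$ by $Q_\theta$. This excess falls by one at each spare slot of that subqueue. Its expected integral is $Q_\theta(Q_\theta+1)/(2s_\theta)$. Integrating over $\theta$ gives at most $\Phi$.

An extra ticket's importance pays for the changes left from the epoch. For all other changes use (6), continuing $\zeta_w$ from one transition to the next. At each ticket decision, the expected increment of $\zeta_w^2$ is at most $-2\zeta_w+O(1)$. So the expected sum of $\zeta_w$ over decisions is $O(1)$ times their expected number. By (1) and (5), these terms cost $O(\Lambda m)$ per unit of transition time.

*Hidden changes.* If an epoch starts with $j$ hidden changes at $w$, concavity gives
$$C_w(i+j)\le(1+\epsilon)C_w(i)+j\,\mathbb 1[i<j/\epsilon].$$
By (1), the last term costs $O(v_wj^2)$, and only in an epoch in which $w$ changes. The source is then crawled by the end of that round, so each hidden change is charged once. Hidden changes are consecutive unticketed decisions, so $j^2$ is at most twice the sum of $\zeta_w$ over them. This cost is again $O(\Lambda m)$ per unit of transition time.

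Apart from the factor $1+\epsilon$, the added cost per round is
$$O\big((1+\Lambda m)\mathbb EQ/m+\mathbb E\Phi\big)=O(\sqrt\alpha\,L/\delta^2)\le\epsilon\,\mathbb ET .$$

*Background.* The pairs (round length, free-slot count) are i.i.d. across rounds. Since $Q\le q+\xi$, the length has second moment $O(L^2)$. The mean transition length is at most $2\sqrt\alpha L$, and $r\le K'\eta$. Lemma 5 therefore gives
$$\mathbb E\min\{Z,Z_{\max}\}\ge(r+\delta\eta/6)\,\mathbb E(\text{round length}).$$
Apply Kingman's bound to the steps $\min\{Z,Z_{\max}\}-(r+\delta\eta/8)(\text{round length})$. The second moment of the length also bounds the decrease within a round.

Together with Proposition 4(b), this bounds the mean backlog by $1/\eta$ times a constant depending only on $\epsilon$ and $\eta^2L$. Choose $\psi$ so that the backlog costs at most $\epsilon$. The total is at most $(1+\epsilon)V+2\epsilon$. ∎

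**PROOF OF PROPOSITION 8.** The reference epoch never has more uncrawled changes than the reference process, and any crawl useful in it is useful in that process. The bounds on the value, $Z$ and $c$ follow from (2) and Proposition 4(a).

Put $a_0=1/K'$. Given $a_i$, let $I_i$ be a set of $\lceil\alpha^{-2}\rceil$ consecutive powers of two, all at least $\max\{\alpha^{-4},4/(\alpha a_i)\}$. Put $a_{i+1}=\min\{a_i,\min_{I_i}\psi\}$. The list consists of the pairs with $\theta_0=a_{i+1}\eta$ and $\eta^2L\in I_i$, for $i\le2K'/\alpha$.

For one such $i$, the sources with importance in $(a_{i+1}\eta,a_i\eta]$ have total rate at most $\alpha\eta/2$. For every associated $L$,
$$\mathbb EQ(t)\le\frac{2}{a_i\eta}+\frac{\alpha\eta L}2\le\alpha\eta L .$$

As $L$ doubles, so does $q$. For any $Q\ge0$, the sum of $\min\{Q,q\}^2/q$ over these values of $q$ is at most $4Q$. Apply this to the stationary counts $Q_\theta$, which satisfy $\mathbb E\int Q_\theta\,d\theta\le2$. Some $L$ has $\mathbb E\int\min\{Q_\theta,q\}^2d\theta\le8\alpha^2q$. For it, $\mathbb E\Phi^q(t)\le8\alpha^2q/m\le\alpha L$ at every integer $t$. ∎

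**PROOF OF PROPOSITION 9.** Here $L$ and the mean number of changes per epoch are bounded by constants. Under any policy, each random quantity in Problem 1 is at most a constant times
$$(1+\text{number of changes})(1+\text{total importance of the changes}).$$
Since $\sum\mu_w\Delta_w=O(1)$, Mecke's formula shows that epochs with more than $k$ changes contribute arbitrarily little for a large constant $k$.

Ignore these epochs, and stop crawling once the count exceeds $k$. The state consists of the time, the count, and the vector $(N_w)$. It has at most a constant times $n^k$ values.

Since $Z_{\max}\ge L$, the constraints are linear in $z$ and the state–action probabilities. The objective is convex and piecewise linear. Solve the resulting linear program with $\delta\eta/3$, $2\alpha$ and $3$ in place of $\delta\eta/4$, $\sqrt\alpha$ and $10$. The slack covers the ignored epochs in both directions, by Proposition 8. ∎

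**PROOF OF PROPOSITION 10.** In this proof, $o(1)$ denotes a quantity that can be made arbitrarily small, with all earlier constants fixed, by taking $\theta_2/\eta$ large and then $\eta$ small.

*Step 1: preliminary estimates.* The function $F$ is nonincreasing, so $\theta F(\theta)=O(1)$. Hence
$$1-\sigma_\theta=\Omega(\theta)\quad\text{for }\theta_1/2\le\theta\le\theta_2.\tag{8}$$
In particular, Proposition 5 and Lemma 3 apply to $\mathcal H$. We also have $|1-\Delta(\mathcal C)|\le2K'\eta$.

Rounding and clipping cause a mean error of $O(\sqrt\tau/M)$ per block. Doob's inequality with fourth moments bounds the largest fluctuation within a block. Thus
$$\mathbb E\sup_t|A(t)-\hat A_Y(t)|=O(\sqrt\tau M^{1/4})=O(\sqrt L\,M^{-1/4}).\tag{9}$$
By the choice of $M$, this bound and $K'\eta\tau$ are arbitrarily small fractions of $\beta/\theta_1$.

For a planned source, $\Delta_wL\le K\eta\theta_2L$ is bounded by a constant. It has more than $\eta^{-1/4}$ changes with probability at most $\Delta_w$ times a superpolynomially small function of $\eta$. These events contribute negligibly to all quantities below, even when summed over sources, and we ignore them.

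Plans thus need only $\eta^{-1/4}+1$ states. By (N2), $L$ is polynomial in $n$, so Problem 2 has polynomially many variables. The ellipsoid method solves it, with mode constraints separated as before. Constraints (C1) and (C3), with $\mathbb P(Y=y)\ge p$, bound every $X_y(t)$ by a constant times $1/\eta$. Choose $\eta Z_{\max}$ above this constant for all candidates, and above $\eta^2L/\eta_0$.

Let $Y^w$ be the signal computed after replacing the changes of a planned source $w$ by an independent copy. It has the law of $Y$ and is independent of the changes of $w$. The rounding mesh has order $1/\eta$. Using common random offsets for the rounding gives $\mathbb P(Y\ne Y^w\mid\text{all changes})=o(1)$. So any nonnegative variable $R$ independent of these offsets satisfies
$$\mathbb E[R\,\mathbb 1(Y=y)]=\mathbb E[R\,\mathbb 1(Y^w=y)]\pm o(1)\,\mathbb ER.\tag{10}$$

*Step 2: plans from the reference.* Cap the reference epoch. By Lemma 5, at every integer $t$ it has $\mathbb E\Phi(t)\le4\alpha L$ and $\mathbb EZ(t)\ge(r+\delta\eta/2)t-\delta\eta L/100$.

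The candidates' ranges $(\theta_1/2,\theta_2]$ are disjoint. Some candidate therefore satisfies both (3) and the following bound: the expected cost of $\mathcal G$, plus the expected cost incurred in states with $c_w\in(\theta_1/2,\theta_2]$, is at most $\beta L$.

In the first block, let each plan crawl whenever its source is stale. At time $t+\tau$, let it crawl with the probability that the capped reference crawls $w$ at time $t$, given its value of $N_w$ and $Y^w=y$. This probability depends only on the first $\lceil t/\tau\rceil$ signals, which are available by time $t+\tau$.

Future changes of $w$ are independent of the past together with $Y^w$. By induction, the plan reproduces the reference's conditional state–action probabilities with delay $\tau$. This is the argument of Derman & Strauch (1966). Equation (10) lets us replace conditioning on $Y^w$ by conditioning on $Y$. Jensen's inequality then gives (C3).

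For (C4), an urgent crawl has $N\ge2$, $C_w(N)\le2C_w(N-1)$ and $\mu_wC_w(N-1)>\theta_1/2$. If $\mu_wC_w(N-1)\le\theta_2$, use (1) to charge $v_wC_w(N)$ to twice the cost of state $N-1$. Otherwise $N-1>\theta_2/\theta_1$, and concavity gives
$$C_w(N)\le\frac{2}{N-1}\sum_{i<N}C_w(i)=o(1)\sum_{i<N}C_w(i).$$
The first block contributes $O(\tau)$. The total in (C4) is at most $2\beta L+O(\tau)+o(L)\le4\beta L$.

*Step 3: modes from the reference.* Let $\bar x_w^b$ be the expected stale fraction of $w\in\mathcal H$ in block $b$, given $Y$. It depends only on $Y_1,\dots,Y_b$. Call $w$ *fast* if $\Delta_w\tau\ge\sqrt{\theta_2/\eta}$. Put
$$x_w^b=(1-\omega)\bar x^b_w\ \text{ if $w$ is fast},\qquad x_w^b=(1-\omega)\min\{\bar x_w^b,1/2\}\ \text{ otherwise}.$$
This is a mode by Lemma 3. Use it in block $b+2$, and use $\mathbb Ex^1$ in the first two blocks.

We claim that $\mathbb Eg(x^b)$ is at most the reference's mean cost rate on $\mathcal H$ in block $b$, plus $o(1)$. Sources with $x^b_w\le1/2$ for every signal lie in the linear range of $g_w$ and cause no error. Every other source is fast and has $\mathbb E\bar x_w^b\ge p/2$. These sources have total importance at most $4/p$.

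For such a source, let $T_j$ be the fraction of the block spent with $N_w=j$. The changes that find state $j$ outnumber the onsets by at most one. Their count differs from $\Delta_w\tau T_j$ by a martingale of variance at most $\Delta_w\tau$. So $\mathbb E(T_j-T_0)^+=o(1)$. Only terms with $k\le1/\omega$ occur in $g_w(x_w^b)$, and
$$(1-kT_0)^+\le\sum_{j\ge k}T_j+\sum_{0<j<k}(T_j-T_0)^+ .$$
Conditional Jensen's inequality proves the claim.

Delaying costs cannot increase the objective, since $\mathbb P(T>t)$ is nonincreasing. The initial blocks cost $O(\tau)$. The objective is thus at most $V^*+\epsilon$, and the first part of (C1) holds.

*Step 4: the surplus.* The capped reference satisfies
$$Z(t)=t-A(t)+\mathrm{merges}(t)+Q(t).\tag{11}$$
Sources of $\mathcal H$ that are not fast have $v_w\ge\sqrt{\theta_2/\eta}\;\eta\tau$. They therefore have $o(1/\eta)$ expected merges in total. The merge count of $\mathcal H$ differs from its compensator by a martingale of variance $O(\eta L)$.

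It follows that, given $Y$, the expected merges of $\mathcal H$ up to time $b\tau$ equal $\tau\sum_{i\le b}h(x^i)$ up to an error. The maximum of this error over $b$ has mean $O(\omega\eta L)+o(1/\eta)$.

Condition (11) on $Y$ at time $t'=(t-\tau)^+$, and let $t'$ lie in block $b$. The modes lag the reference's merges at $t'$ by between zero and two blocks. Using (9) and (10), we obtain
$$X_Y(t)=\mathbb E[Z(t')\mid Y]-B(t)+\mathrm{err}(t),$$
where, with $h(x^i)=0$ for $i\le0$,
$$0\le B(t)\le\mathbb E[\text{stale sources of }\mathcal H\text{ at }t'\mid Y]+\tau h(x^b)+\tau h(x^{b-1}),$$
$$\mathbb E\max_t|\mathrm{err}(t)|=O(\sqrt L\,M^{-1/4}+K'\eta\tau)+o(1/\eta).$$
Also $\mathbb EB(t)=O(1/\theta_2+\eta\tau)$. Both means are at most $\beta/(3\theta_1)$. Since $Z$ is nondecreasing, (C2) follows. The lower bound on $\mathbb EZ$ gives the rest of (C1). This proves the existence claim.

*Step 5: executing a solution.* Run MODECRAWL on $\mathcal H$, and simulate the plans independently on the real changes and signals.

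- A source in $\mathcal L$ requests a real crawl at each virtual crawl.
- A source in $\mathcal G$ requests a real crawl at each virtual onset.

To limit individual waits, also give a ticket to every change in $\mathcal G$, and with probability $1/2$ to every change in $\mathcal L$. Rank these tickets after those of $\mathcal H$, in decreasing order of importance. When one is served, crawl its source if it has a pending request. Use every remaining slot not taken by a crawl of $\mathcal H$ for any pending request.

By (8), the total ticket load is $1-\Omega(\theta_1)$. Moreover, on the rank interval $I_w$ of a planned source,
$$f'=O(\hat\mu_w^{-2}),\qquad\hat\mu_w=\max\{\mu_w,\theta_1\}.\tag{12}$$

By (10), the expected virtual costs and the sum in (C4) are within a factor $1+o(1)$ of their values in the program.

For a fixed signal sequence $y$, the simulated sources are independent. Each contributes at most $\eta^{-1/4}$ merges, and the mean totals are at most a constant times $1/\eta$. Apply Bernstein's inequality and a union bound over $y$ and integer $t$. The virtual merge and stale counts then match their predictions uniformly, with mean error $o(1/\eta)$.

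*Step 6: waiting costs.* In any interval, the requests of $\mathcal L$ equal its changes, minus its virtual merges, minus the increase in its virtual stale count. The requests of $\mathcal G$ equal its changes minus its virtual merges.

Let $Q^{\mathcal G}$ be the virtual stale count of $\mathcal G$. Proposition 5(b) and (9) give, at integer times,
$$\mathrm{backlog}(t)\le\max_{u\le t}\big(X_Y(u)-X_Y(t)\big)+Q^{\mathcal G}(t)+\mathrm{Err},$$
$$Z(t)\ge X_Y(t)-Q^{\mathcal G}(t)-\mathrm{Err},\tag{13}$$
with $\mathbb E\,\mathrm{Err}\le\beta/\theta_1$. By (C2) and (C4), the mean backlog over the epoch is $O(\beta/\theta_1)$.

For $w\in\mathcal L$, subadditivity bounds the real cost rate by the virtual rate plus $\mu_wC_w(N)$ for each pending request that covers $N$ changes. Non-urgent requests therefore add $O(\beta L)$ in total.

An urgent request waits at most until the next ticket of its source is issued and served. The first part has mean $2/\Delta_w$. If that ticket's wait $D$ satisfies $\Delta_wD\le1$, the request thus adds at most $3v_wC_w(N)$ in expectation. These terms total $O(\beta L)$ by (C4). Longer waits are treated below.

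For $w\in\mathcal G$, let $N'$ count the virtual merges since the latest onset. The $i$-th such merge finds virtual state $i$ and sets $N'=i$. By (1), $\mathbb E\int\mu_wC_w(N')$ is at most the virtual cost.

An onset that finds $N'=j$ adds at most $\mu_w(1+C_w(j))D$, where $D$ is its ticket's wait. When $\Delta_wD\le1$, the terms $\mu_wC_w(j)D\le v_wC_w(j)$ again sum to at most the virtual cost in expectation. The terms $\mu_wD$ have expected total at most
$$L\Big(\theta_1F(\theta_1)+\int_{\theta_1}^{\theta_2}F\Big)\le2\beta L$$
by (3).

It remains to bound the tickets with $\Delta_wD>1$, in both $\mathcal L$ and $\mathcal G$. Let $A_w$ be the number of changes of $w$ in the epoch. Each such ticket adds at most $\mu_wA_wD\le\mu_wA_w\Delta_w^2D^3$. By Mecke's formula and Cauchy–Schwarz, the expected total is
$$O(L)\sum_w\mu_w(1+\Delta_wL)\,\Delta_w^2\int_{I_w}f'(u)^3\,du .$$
We have $\Delta_w\le K\eta\hat\mu_w$. With (12), this gives $(1+\Delta_wL)\Delta_w^2f'^2=O(\eta^3L/\theta_1)\le\beta$. Also $\sum_w\mu_w\int_{I_w}f'\le\int F=O(1)$. The total is again $O(\beta L)$.

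The real cost rate is thus at most the virtual rate of $\mathcal L$, plus the rate of $\mathcal H$, plus an extra rate whose expected integral is $O(\beta L)$. Proposition 5(a) shows that the value is at most $V+\epsilon$.

*Step 7: the constraints of Problem 1.* The free-slot constraint follows from (13), (C1) and $X_Y\le Z_{\max}$.

Cost rates do not decrease between slots, and $T$ is uniform over half the epoch. So $\mathbb Ec(T)\le10$, and the extra rate at $T$ has mean $O(\beta)$.

A stale source of $\mathcal L$ is virtually stale or has a pending request. The stale counts of $\mathcal G$ and $\mathcal H$ are at most their cost rates divided by $\theta_1$ and $\theta_2$, respectively. Hence
$$\mathbb EQ(T)\le3\alpha\eta L+O(\beta/\theta_1+1/\theta_2)\le\sqrt\alpha\,\eta L .$$

Finally, $Q_\theta\le Q^{\rm virtual}_{\theta/2}+Q^{\rm extra}_{\theta/2}+Q^{\mathcal H}_\theta$, and $s_\theta$ is nondecreasing. Up to a constant factor, we may bound the three contributions to $\mathbb E\Phi^q(T)$ separately.

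- For fixed $y$, the virtual count has variance at most $\bar Q_{\theta,y}$. By (C3), it contributes $O(\alpha^{2/3}L)+o(L)$.
- The extra rate contributes at most $q/m$ times its mean, which is $O(\beta L)$.
- The set $\mathcal H$ contributes at most $\alpha L$, by Proposition 5(c) and Lemma 4.

Their total is at most $\sqrt\alpha\,L$, as required. ∎
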